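# The Number of Delays Needed for Robust FROG Recovery of Gaussian Random Pulses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frequency-resolved optical gating (FROG) records the power spectrum of the product of a pulse with its delayed copy. Three delays determine almost every bandlimited pulse from exact data. We determine, up to constant factors, how many are needed when the data are inexact. The pulse is a bandlimited Gaussian random vector of length $N$ with a fixed smooth spectral envelope. Only its trace is observed, and the square root of the trace suffers an arbitrary perturbation of small fixed relative size. In this model, $\Theta(\log N)$ delays are necessary and sufficient for a fixed accuracy. The lower bound holds for every set of delays and every estimator. The upper bound uses random delays and an exhaustive search. If instead every $L$th delay is recorded, then a perturbation of order $L^{-1/4}$, or $L^{-1/2}$ when $L$ divides $N$, defeats every estimator. This sampling scheme therefore needs $\Theta(N)$ delays. Finally, when $L$ divides $N$ and the envelope is Gevrey smooth, a bounded number of such delays gives vanishing correlation with the pulse under white noise of any fixed level.

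## I. Introduction

Phase retrieval asks for a signal given the magnitudes of its Fourier coefficients. A quartic version of this problem arises in frequency-resolved optical gating (FROG), a standard method for measuring ultrashort laser pulses [1]. The pulse is multiplied by a delayed copy of itself, and one power spectrum is recorded per delay. These spectra form the *FROG trace*. This paper asks how many delays must be recorded for the reconstruction to survive small errors in the trace.

For exact data, very few are needed. Uniqueness from the complete trace and the power spectrum was proved for almost all bandlimited pulses in [2]. Bendory, Edidin and Eldar [3] then showed that three delays suffice, whatever the length $N$ of the pulse.

Several algorithms exploit this redundancy. The ptychographic method of [4] accepts incomplete traces. Pinilla, Bendory, Eldar and Arguello [5] proposed a smoothed stochastic gradient method for traces in which every $L$th delay is kept. They measure success by the relative error between square-root traces, and report accurate recovery from noisy incomplete data with $N=128$. Their convergence theorem concerns $L=1$. It is natural to ask how much further a better algorithm could increase $L$.

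The closest work to ours is [6], which gives conditions for exact recovery by a convex program. It also observes that periodic sign patterns are ambiguities of a decimated trace, similar to the raster ambiguities of ptychography [7], and that the bandlimit excludes them. Sign changes between weakly coupled parts of a signal are a known source of instability in linear phase retrieval [8], [9]. For designed masks, $O(\log N)$ power spectra were shown to suffice in [10], using sets of small Fourier bias. These results do not bound the number of delays needed for robust FROG recovery, and we know of no earlier result that does.

We prove such bounds for bandlimited Gaussian random pulses whose power spectrum is not measured separately. Theorem 1 shows that, for *any* $R$ delays, a relative trace error of order $N^{-1/(2R+2)}$ leaves every estimator nearly orthogonal to the pulse. For the sampling scheme of [5], an error of order $L^{-1/4}$ has the same effect. Thus, at a fixed error level, $L$ must stay bounded as $N$ grows. Theorem 2 gives a lower bound under white noise. Theorem 3 shows that $O(\log N)$ random delays tolerate a trace error that does not depend on $N$, so the logarithmic bound is sharp.

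Section II sets up the model. Section III states the lower bounds, Section IV states the matching upper bound, and Section V concludes. The proofs are in the appendices.

Vectors are indexed by $\mathbb Z_N$, and $|n|$ is the cyclic distance from $n$ to $0$. We write $e(t)=e^{2\pi it}$ and use $\operatorname{avg}$ for a uniform average. Vector norms are normalized: $\langle f,g\rangle=\operatorname{avg}_n f[n]\overline{g[n]}$, $\|f\|_p^p=\operatorname{avg}_n|f[n]|^p$ and $\|f\|=\|f\|_2$. The Frobenius norm $\|\cdot\|_F$ is not normalized. The unitary DFT of $f$ is $\tilde f$, with frequencies in $(-N/2,N/2]$. The conjugate reflection is $\hat f[n]=\overline{f[-n]}$. We set $T_sf[n]=f[n+s]$ and $T_{s,j}f[n]=e(jn/N)f[n+s]$. For real $s$, $T_s$ multiplies $\tilde f[k]$ by $e(ks/N)$. The symbols $\odot$ and $*$ denote the pointwise product and cyclic convolution. A *white* vector has independent standard circular complex Gaussian entries.

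## II. Problem Formulation

Let $D\subseteq\mathbb Z_N$ be a set of $R$ delays. Averages over $\tau$ are always taken over $D$. The FROG trace of $x\in\mathbb C^N$ is
$$Z_x[\tau,k]=\big|\widetilde{F_\tau(x)}[k]\big|^2,\qquad F_\tau(x)=x\odot T_\tau x,\qquad \tau\in D .$$
Up to a factor $N$, the trace of [5] is the case
$$D_L=\{0,L,\dots,(R-1)L\},\qquad R=\lceil N/L\rceil,\qquad 1\le L\le N .$$

**Definition 1.** Fix a smooth function $A\ge0$ with $\int A^2=1$, such that $I=\{A>0\}$ is an interval whose closure lies in $(-\frac14,\frac14)$. A *Gaussian random pulse* is defined by $\tilde x[k]=A(k/N)\,\tilde\xi[k]$, where $\xi$ is white.

Like the test pulses of [5], these pulses have a prescribed envelope and independent uniform spectral phases. Here the spectral magnitudes are random as well. For large $N$ the bandwidth is at most $N/2$, so the following result applies to exact data.

**Proposition 1** ([3]). *Fix a band of $B\le N/2$ consecutive frequencies. If $L$ divides $N$ and $N/L\ge4$, then almost every signal in this band is determined by its trace on $D_L$, up to a global phase, a real translation and conjugate reflection.*

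We compare traces as in [5], and we compare pulses modulo these trivial ambiguities:
$$\operatorname{dist}(x,w)=\frac{\|\sqrt{Z_x}-\sqrt{Z_w}\|_F}{\|\sqrt{Z_x}\|_F},\qquad \operatorname{corr}(x,w)=\max_{s\in\mathbb R,\ y\in\{w,\hat w\}}\frac{|\langle x,T_sy\rangle|}{\|x\|\,\|w\|}.$$
We put $\operatorname{corr}(x,0)=0$. An *estimator* is a Borel map $\operatorname{rec}$ from real $R\times N$ arrays to $\mathbb C^N$. It may depend on $A$, $D$ and the error level. For a Gaussian random pulse $x$, the best accuracy attainable at error level $\varepsilon$ is
$$\operatorname{opt}(D,\varepsilon)=\sup_{\operatorname{rec}}\ \mathbb E\,\inf\Big\{\operatorname{corr}(x,\operatorname{rec}(Y)):\ \|Y-\sqrt{Z_x}\|_F\le\varepsilon\|\sqrt{Z_x}\|_F\Big\}.$$
All constants below may depend on $A$.

## III. Lower Bounds

### A. Bounded perturbations

**Theorem 1.** *For every $\eta\in(0,1)$ there are $C_\eta$ and $N_0$ such that, for $N\ge N_0$, we have $\operatorname{opt}(D,\varepsilon)\le\eta$ in each of the following cases:*

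1. *$D$ is any set of $R$ delays and $\varepsilon\ge C_\eta N^{-1/(2R+2)}$;*
2. *$D=D_L$ and $\varepsilon\ge C_\eta L^{-1/4}$;*
3. *$D=D_L$, $L$ divides $N$, and $\varepsilon\ge C_\eta L^{-1/2}$.*

*Proof.* See Appendix A. ∎

The proof partitions $\mathbb Z_N$ into small cells that are almost invariant under all the delays and under short shifts. This is possible for the same reason that abelian Cayley graphs of small degree do not expand [11]. Each cell receives a random sign. We apply the signs to $\xi$, before the band filter, so the new pulse is exactly bandlimited and has the same distribution as the old one.

### B. White noise

We next add independent Gaussian noise to the trace, as in the experiments of [5]. The mean square of the entries of $Z_x$ is of order one, so noise of variance $\sigma^2$ gives a signal-to-noise ratio of order $\sigma^{-2}$. Let $\check A(t)=\int A(\omega)e(\omega t)\,d\omega$.

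**Theorem 2.** *Suppose that $|\check A(t)|\le Ce^{-c|t|^\gamma}$ for some $\gamma\in(0,1)$. Let $N=RL$ and $D=D_L$. Let $Y$ be the trace of a Gaussian random pulse $x$ plus independent $\mathcal N(0,\sigma^2)$ entries, and put $\Lambda=\log(\log N+1/\sigma)$. There are $c_0,C_0>0$ such that, for large $N$, if*
$$R\,\Lambda^{1+1/\gamma}\le c_0\log N,$$
*then every estimator satisfies $\mathbb E\operatorname{corr}(x,\operatorname{rec}(Y))\le C_0/\sqrt{\log N}$.*

*Proof.* See Appendix B. ∎

The hypothesis holds with $\gamma=1/2$ for a Gaussian envelope multiplied by the standard bump function. At any fixed noise level, recovery then fails for $R$ up to order $\log N/(\log\log N)^3$. For fixed $R\ge4$, where Proposition 1 gives uniqueness, it fails even at a signal-to-noise ratio of $\exp(c_R(\log N)^{1/3})$.

## IV. A Matching Upper Bound

The *Fourier bias* of $D$ is $\operatorname{bias}(D)=\max_{j\ne0}|\operatorname{avg}_\tau e(j\tau/N)|$, where $j\in\mathbb Z_N$.

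**Theorem 3.** *For every $\eta\in(0,1)$ there are $\varepsilon,\lambda\in(0,1)$ and $N_0$ with the following property. If $N\ge N_0$ and $\operatorname{bias}(D)\le\lambda$, then there is a set $\mathcal G$, containing a Gaussian random pulse with probability at least $1-\eta$, such that*
$$x,w\in\mathcal G,\quad\operatorname{dist}(x,w)\le\varepsilon\quad\Longrightarrow\quad\operatorname{corr}(x,w)\ge1-\eta .\tag{1}$$
*Consequently, $\operatorname{opt}(D,\varepsilon/4)\ge1-2\eta$.*

*Proof.* See Appendix C. ∎

The main step is a Wick-type formula for the correlation of two traces. It holds for all pairs of typical pulses at once, however one depends on the other. It shows that the traces can be close only if the complex fields $F_\tau$ are correlated.

**Corollary 1.** *Fix $\eta\in(0,\frac12)$ and a sufficiently small $\varepsilon>0$. As $N\to\infty$, the smallest size of a set $D$ with $\operatorname{opt}(D,\varepsilon)\ge1-\eta$ is $\Theta(\log N)$. Among the sets $D_L$, it is $\Theta(N)$.*

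*Proof.* Theorem 1 forces $2R+2>\log N/\log(C_\eta/\varepsilon)$ in general, and $L<(C_\eta/\varepsilon)^4$ for $D_L$. By Hoeffding's inequality, a uniformly random set of $R$ delays has bias above $\lambda$ with probability at most $4Ne^{-R\lambda^2/4}$. The set $D_1$ has bias zero. Apply Theorem 3 with $\eta/2$. ∎

## V. Conclusion

For bandlimited Gaussian random pulses, three delays give uniqueness, but tolerating a fixed relative trace error takes $\Theta(\log N)$ well-chosen delays. Keeping every $L$th delay can save only a constant factor, whatever the algorithm. This favors irregular delays when the trace is incomplete.

The results are asymptotic and do not conflict with the experiments at $N=128$ in [5]. The lower bounds assume that the power spectrum of the individual pulse is unknown. We do not claim that the exponents in Theorems 1 and 2 are optimal. Theorem 3 gives neither explicit constants nor an efficient algorithm, and obtaining these remains open.

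## Appendix A: Proof of Theorem 1

A Gaussian random pulse can be written as $x=\kappa*\xi$, where $\kappa[n]=\sum_{m\in\mathbb Z}\check A(n+mN)$ by Poisson summation. Put $\phi=A^2$ and
$$r(s)=\mathbb E\,x[n+s]\overline{x[n]}=\operatorname{avg}_k\phi(k/N)e(ks/N).$$
Both $\kappa$ and $r$ decay faster than any power of the cyclic distance, uniformly in $N$, and $r(0)\to1$.

**Lemma 1.** *Let $X=\operatorname{avg}_n b[n]X_1[n]\cdots X_d[n]$, where $d\le4$ and $b$ is deterministic with $|b|\le1$. Suppose that each $X_m$, or its conjugate, is the image of $\xi$ under a linear map of norm $O(1)$. Then*
$$\mathbb P\big(\sqrt N\,|X-\mathbb EX|>u\big)\le Ce^{-cu^{2/d}}.$$
*In particular, any $N^{O(1)}$ such variables all lie within $N^{-1/3}$ of their means with probability $1-O(1/N)$.*

*Proof.* The gradient of $X$ in $\xi$ has expected squared Euclidean norm $O(1/N)$. The Gaussian Poincaré inequality gives $\operatorname{Var}X\le C/N$. A Gaussian polynomial of degree $d$ deviates from its mean by $u$ standard deviations with probability at most $Ce^{-cu^{2/d}}$ [12, Ch. 6]. ∎

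The next lemma uses correlated sampling [13], [14].

**Lemma 2.** *Let $\nu$ be a probability distribution on $\mathbb Z_N$ supported on at most $qN$ points, and let $d(h)=\frac12\sum_m|\nu(m+h)-\nu(m)|$. There is a random $v\in\{\pm1\}^N$ such that $\mathbb P(v[n]\ne v[n+h])\le d(h)$ for all $n,h$, and $\mathbb E\langle v,v'\rangle^2\le q$ for an independent copy $v'$.*

*Proof.* Draw independent uniform points $(m_\ell,u_\ell)$ of $\mathbb Z_N\times[0,1]$. Label $n$ by the first $\ell$ with $u_\ell<\nu(m_\ell-n)$. The labels of $n$ and $n+h$ differ with probability
$$\frac{2d(h)}{\sum_m\max(\nu(m),\nu(m+h))}\le2d(h).$$
Give each label an independent uniform sign. Each label is used at most $qN$ times. Hence, given the labels and $v'$, the second moment of $\langle v,v'\rangle$ is at most $q$. ∎

*1) Choice of $\nu$.* Put $q=(\eta/2)^4$ and assume $qN\ge1$. Let $\nu$ be the law of $U+U'$, where $U$ is uniform on $\{0,\dots,Q-1\}$ and $U'$ is independent of $U$. In the three cases we choose:

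1. $U'=\sum_{\tau\in D}U_\tau\tau$ with independent copies $U_\tau$ of $U$, and $Q=\lfloor(qN)^{1/(R+1)}\rfloor$;
2. $U'$ uniform on $L\cdot\{0,\dots,RQ-1\}$, and $Q=\lfloor\sqrt{qL/2}\rfloor$;
3. $U'$ uniform on the subgroup $D_L$, and $Q=\lfloor qL\rfloor$.

If this gives $Q=0$, take $Q=1$ and let $\nu$ be a point mass. In every case the support has at most $qN$ points, and
$$d(h)\le|h|/Q\quad\text{for all }h,\qquad d(\tau)\le1/Q\quad\text{for }\tau\in D .$$
Moreover, $Q\varepsilon^2$ is as large as we wish if $C_\eta$ is large.

*2) The traces are close.* Take $v$ from Lemma 2, independent of $\xi$. Put $w=\kappa*\xi$ and $x=x_v=\kappa*(v\odot\xi)$. Both are Gaussian random pulses, and
$$x=v\odot w+\Delta,\qquad\Delta[n]=\sum_m\kappa[m]\,(v[n-m]-v[n])\,\xi[n-m].\tag{2}$$
Thus $\mathbb E|\Delta[n]|^2\le4\sum_m|\kappa[m]|^2|m|/Q\le C/Q$. Also,
$$F_\tau(x)-F_\tau(w)=\Delta\odot T_\tau x+v\odot w\odot T_\tau\Delta+(v\odot T_\tau v-1)\odot F_\tau(w).\tag{3}$$
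Circular Gaussian variables satisfy $\mathbb E|ab|^2\le2\,\mathbb E|a|^2\,\mathbb E|b|^2$. Applying this conditionally on $v$ gives $\mathbb E\|F_\tau(x)-F_\tau(w)\|^2\le C/Q$ for $\tau\in D$. By Lemma 1, $\|F_\tau(x)\|^2\ge\frac12$ for all $\tau$ with probability $1-o(1)$. Parseval's identity and Markov's inequality now give
$$\mathbb P(\operatorname{dist}(x,w)>\varepsilon)\le C/(Q\varepsilon^2)+o(1).$$
Outside this event, $Y=\sqrt{Z_w}$ is an admissible observation of $x$.

*3) The estimator fails.* Given $\xi$, the output $y=\operatorname{rec}(\sqrt{Z_w})$ does not depend on $v$. Let $u_v$ be an image of $x_v/\|x_v\|$ under the trivial ambiguities with $\operatorname{Re}\langle y,u_v\rangle=\|y\|\operatorname{corr}(x_v,y)$. Then
$$\mathbb E_v\operatorname{corr}(x_v,y)\le\|\mathbb E_vu_v\|\le\big(\mathbb E_{v,v'}\operatorname{corr}(x_v,x_{v'})\big)^{1/2}.$$
Fix $v,v'$. A circulant matrix has constant diagonal, so $|\mathbb E_\xi\langle x_v,T_sx_{v'}\rangle|\le r(0)|\langle v,v'\rangle|$. By circularity, $\mathbb E_\xi\langle x_v,T_s\hat x_{v'}\rangle=0$. Apply Lemma 1 at the $N^2$ shifts $s\in N^{-1}\mathbb Z\cap[0,N)$, and use $\|T_s-T_{s'}\|\le\pi|s-s'|$ between them. This gives
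$$\mathbb E_\xi\operatorname{corr}(x_v,x_{v'})\le|\langle v,v'\rangle|+o(1),$$
uniformly in $v,v'$. By Jensen's inequality and Lemma 2,
$$\operatorname{opt}(D,\varepsilon)\le q^{1/4}+C/(Q\varepsilon^2)+o(1)\le\eta .\qquad∎$$

## Appendix B: Proof of Theorem 2

We place the sign changes where $\xi$ is very small in all $R$ periods at once. Write $\ell=\log N$ and take $c_0\le1$, so that $R\le\ell$. Put $a=e^{-9\Lambda}$, $m_0=\lceil\ell^3\rceil$ and $t(d)=\sum_{|n|\ge d}|\kappa[n]|$. By the decay of $\check A$, there is an integer $W\le C\Lambda^{1/\gamma}$ with $\sum_{d>W}t(d)\le Ca$.

*1) Choice of the signs.* Call $m\in\mathbb Z_L$ *quiet* if $|\xi[n]|\le a$ whenever $n\bmod L$ is within distance $W$ of $m$. For small $c_0$, this has probability at least
$$(a^2/2)^{R(2W+1)}\ge N^{-1/2}.$$
Divide $\mathbb Z_L$ into $m_0$ nearly equal arcs. Each contains at least $N^{3/4}$ points with disjoint windows. Hence, with probability $1-O(1/N)$, each arc contains a quiet point.

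Cut $\mathbb Z_L$ just before the first quiet point of each arc, and pull the pieces back to $\mathbb Z_N$. This gives $m_0$ cells, each of size at most $3N/m_0$. Give them independent uniform signs to obtain an $L$-periodic vector $v$. If some arc has no quiet point, put $v=1$.

The cells depend only on the moduli of $\xi$, so $v\odot\xi$ is white. Define $x,w,\Delta$ as in (2). By Lemma 1 and Gaussian tail bounds, with probability $1-O(1/N)$,
$$\|\xi\|_\infty,\|x\|_\infty,\|w\|_\infty\le C\sqrt\ell,\qquad\max Z_x,\ \max Z_w\le C\ell^2,\qquad\|x\|\ge\tfrac12 .$$

*2) The observations are indistinguishable.* Let $d_m\ge1$ be the distance from $m\in\mathbb Z_N$ to another cell. Each value of $d_m$ occurs at most $2m_0R$ times, and $|\xi[m]|\le a$ when $d_m\le W$. Therefore
$$\sum_n|\Delta[n]|\le2\sum_m|\xi[m]|\,t(d_m)\le Cm_0Ra\sqrt\ell\le C\ell^{9/2}a .$$
The last term of (3) vanishes on $D_L$. It follows that
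$$\|Z_x-Z_w\|_F\le C\ell\sqrt{R\ell}\,\sum_n|\Delta[n]|\le C\ell^{13/2}a\le C\sigma/\ell,$$
where we used $\ell\le e^\Lambda$ and $1/\sigma\le e^\Lambda$. Given $\xi$ and $v$, the noisy traces of $x$ and $w$ are thus within $C/\ell$ in total variation. At this cost, we may replace $\operatorname{rec}(Y)$ by the output $y$ of the estimator on the noisy trace of $w$.

*3) The estimator fails.* Condition on $\xi$ and the noise, and normalize $\|y\|=1$. The signs are still independent. For $y'=T_sy$ or $T_s\hat y$, the quantity $\langle v\odot w,y'\rangle$ is a signed sum over the cells. By Cauchy–Schwarz, its squared coefficients sum to at most $3\|w\|_\infty^2/m_0\le C\ell^{-2}$. Hoeffding's inequality on the grid of shifts from Appendix A gives
$$\mathbb E\sup_{y'}|\langle v\odot w,y'\rangle|\le C\ell^{-1/2}.$$
Since $\|\Delta\|=O(N^{-1/2})$ and $\|x\|\ge\frac12$, the theorem follows. ∎

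## Appendix C: Proof of Theorem 3

The bound on $\operatorname{opt}$ follows from (1). Fix a dense sequence in $\mathcal G$, and return its first element $w$ with $\|\sqrt{Z_w}-Y\|_F<\frac\varepsilon2\|Y\|_F$, or $0$ if there is none. If $x\in\mathcal G$ and the error level is $\varepsilon/4$, then such an element exists and satisfies $\operatorname{dist}(x,w)\le\varepsilon$.

To prove (1), we argue along sequences. Let $N\to\infty$ with $\lambda=\operatorname{bias}(D)\to0$. We construct sets $\mathcal G$ of probability at least $1-\eta$ such that any pairs $x,w\in\mathcal G$ with $\operatorname{dist}(x,w)\to0$ satisfy $\operatorname{corr}(x,w)\to1$ along a subsequence. This rules out a sequence of counterexamples to the theorem.

*1) Consequences of small bias.* If $7^R<N$, the pigeonhole principle gives $j\ne0$ with every $j\tau/N$ within $1/7$ of an integer. Then $\lambda\ge\cos(2\pi/7)$. Hence $R\ge\log_7N$ for large $N$.

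Call a pair $(\tau,\tau')$ *far* if $|\tau-\tau'|>\sqrt N$. Let $B$ be an interval of $2\lceil\sqrt N\rceil$ points. The function $d\mapsto|B\cap(B+d)|/|B|$ is at least $\frac12$ for $|d|\le\sqrt N$. Its Fourier coefficients are nonnegative, they sum to one, and the zeroth is $|B|/N$. So the fraction of pairs that are not far is at most $2\lambda^2+2|B|/N=o(1)$.

*2) Typical pulses.* Put $G_d(x)=T_dx\odot\bar x$. Let $\mathcal G_0$ be the set of pulses with spectrum in $NI$ that satisfy the following two conditions.

**(G1)** Each of these quantities is at most $M$:
$$\|x\|_6,\qquad\operatorname{avg}_{\tau,k}Z_x[\tau,k]^3,\qquad\operatorname{avg}_{\tau,\tau'}1_{\rm far}\big\|\widetilde{G_{\tau-\tau'}(x)}\big\|_4^4,\qquad\max_n\operatorname{avg}_\tau|x[n+\tau]|^2 .$$

**(G2)** For all $s,j,\tau$, up to errors of at most $N^{-1/3}$,
$$\langle x,T_{s,j}x\rangle=1_{j=0}\,\overline{r(s)},\qquad\langle x,T_{s,j}\hat x\rangle=0,\qquad\langle T_sF_\tau(x),F_\tau(x)\rangle=r(s)^2+r(s+\tau)r(s-\tau).$$

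Lemma 1 gives (G2) with probability $1-o(1)$. The first three quantities in (G1) have bounded means, by Lemma 1 and because $\sqrt N\,r(d)=o(1)$ for $|d|>\sqrt N$. For the fourth, the vector $(x[n+\tau])_{\tau\in D}$ has covariance at most $\|A\|_\infty^2$ times the identity. Thus, for large $M$,
$$\mathbb P\big(\operatorname{avg}_\tau|x[n+\tau]|^2>M\big)\le2^Re^{-RM/(2\|A\|_\infty^2)}\le N^{-2}.$$
Fix $M\ge1$ so that $\mathbb P(\mathcal G_0)\ge1-\eta/2$. From now on, constants may depend on $M$.

Define $\rho_\tau^{x,y}(s)=\langle F_\tau(x),T_sF_\tau(y)\rangle$. For $S\subseteq\mathbb Z_N$, let
$$P_S(x,w)=\operatorname{avg}_{\tau,k}Z_xZ_w-\operatorname{avg}_\tau\sum_{s\in S}\Big(\rho_\tau^{x,x}\,\overline{\rho_\tau^{w,w}}+|\rho_\tau^{x,w}|^2+|\rho_\tau^{x,\hat w}|^2\Big)(s).$$

**Lemma 3.** *For every $\delta>0$ and $s_0$ there is $n_0$ with the following property. For all $x\in\mathcal G_0$ outside a set of probability $o(1)$, and every $w\in\mathcal G_0$, there is a set $S\supseteq\{|s|\le s_0\}$ with $|S|\le n_0$ such that $|P_S(x,w)|\le\delta$ and $|P_S(x,x)|\le\delta$.*

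*Proof.* See Appendix D. ∎

By a diagonal argument, choose $\mathcal G\subseteq\mathcal G_0$ of probability at least $1-\eta$ that eventually avoids the exceptional set for each fixed $\delta=1/m$ and integer $s_0$. Let $x,w\in\mathcal G$ with $\operatorname{dist}(x,w)\to0$.

*3) From traces to time-frequency coefficients.* By Cauchy–Schwarz, $\operatorname{avg}|Z_x-Z_w|\to0$. The third moments are bounded, so also $\operatorname{avg}|Z_x-Z_w|^2\to0$. By Parseval, $\operatorname{avg}_\tau\sum_s|\rho_\tau^{x,x}-\rho_\tau^{w,w}|^2\to0$. Subtracting the two estimates of Lemma 3 gives
$$\operatorname{avg}_\tau\sum_{s\in S}\big(|\rho_\tau^{x,w}(s)|^2+|\rho_\tau^{x,\hat w}(s)|^2\big)\ge\operatorname{avg}_\tau\sum_{|s|\le s_0}|\rho_\tau^{x,x}(s)|^2-2\delta-o(1).\tag{4}$$

Put $V^y(s,j)=\langle x,T_{s,j}y\rangle$. For fixed $s$, these are the Fourier coefficients of $x\odot T_s\bar y$. Hence $\sum_j|V^y(s,j)|^2\le M^4$ and
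$$\rho_\tau^{x,y}(s)=\sum_jV^y(s,j)V^y(s,-j)\,e(j\tau/N).$$
It follows that
$$\operatorname{avg}_\tau|\rho_\tau^{x,y}(s)|^2=\sum_j|V^y(s,j)V^y(s,-j)|^2+O(\lambda).$$

Regard $\phi$ as a function on $\mathbb T=\mathbb R/\mathbb Z$, and let $J=\sum_{s\in\mathbb Z}|\int\phi(\omega)e(-s\omega)\,d\omega|^4$. By (G2), the right side of (4) is at least $J-3\delta-o(1)$ when $s_0$ is large. On the left, the terms in which one of the two coefficients is below $\zeta$ contribute $O(n_0\zeta^2)$. Thus, for each $\delta$, there is $\zeta>0$ with
$$\liminf\ \sum_{y\in\{w,\hat w\}}\ \sum_{s,j:\ |V^y(s,j)|,\,|V^y(s,-j)|\ge\zeta}|V^y(s,j)V^y(s,-j)|^2\ \ge\ J-4\delta .\tag{5}$$

*4) Limit profiles.* We extract the large coefficients as in a profile decomposition [15]. A *position* is a triple $(y,s,j)$ with $y\in\{w,\hat w\}$. Two sequences of positions are *separated* if, for every $h$, they eventually differ in $y$, differ in $j$, or have shifts more than $h$ apart. By (G2), their vectors $T_{s,j}y$ are then asymptotically orthonormal.

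Passing to subsequences, select pairwise separated sequences $(y_\ell,s_\ell,j_\ell)$ greedily. At each step, take the supremum of $\limsup|V|$ over the sequences separated from the earlier ones. Stop if it is zero, and otherwise select a sequence for which $\lim|V|$ is at least half of it. By Bessel's inequality, these suprema tend to zero if the process does not stop. Along a diagonal subsequence we therefore have:

**(P)** For each $\zeta>0$ there is $h$ such that, eventually, every position with $|V|\ge\zeta$ equals $(y_\ell,s_\ell+s,j_\ell)$ for some $\ell\le h$ and $|s|\le h$.

Let $u_\ell=T_{s_\ell,j_\ell}y_\ell$. Consider the measures $\mu(f,g)=\operatorname{avg}_k\tilde f[k]\overline{\tilde g[k]}\,\delta_{k/N}$ on $\mathbb T$, whose Fourier coefficients are $\langle f,T_sg\rangle$. We may assume that $j_\ell/N\to a_\ell$ in $\mathbb T$ and that $\mu(x,u_\ell)\to\beta_\ell$ weakly. Each $\beta_\ell$ is nonzero. By (G2),
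$$\mu(x,x)\to\phi,\qquad\mu(u_\ell,u_\ell)\to\phi(\cdot-a_\ell),\qquad\mu(u_\ell,u_{\ell'})\to0\quad(\ell\ne\ell').$$
Every finite matrix of these limits is positive semidefinite. So each $\beta_\ell$ has a density, and a pointwise Schur complement gives
$$|\beta_\ell(\omega)|^2=p_\ell(\omega)\,\phi(\omega)\,\phi(\omega-a_\ell),\qquad\sum_\ell p_\ell(\omega)\le1\quad\text{a.e.}\tag{6}$$
Here we set $p_\ell=0$ where $\phi(\omega)\phi(\omega-a_\ell)=0$.

Now exchange the roles of $x$ and $w$. Let $u'_\ell$ be $T_{s_\ell,j_\ell}^{-1}x$ if $y_\ell=w$, and its conjugate reflection if $y_\ell=\hat w$. Up to phases, these are separated time-frequency shifts of $x$ or $\hat x$. The measure $\mu(w,u'_\ell)$ tends to $\beta_\ell(\cdot+a_\ell)$ or its conjugate, and $\mu(u'_\ell,u'_\ell)\to\phi(\cdot+a_\ell)$. The same argument gives
$$\sum_\ell p_\ell(\omega+a_\ell)\le1\quad\text{a.e.}\tag{7}$$

*5) The case of equality.* Apply $|ab|^2\le\frac12(|a|^4+|b|^4)$ in (5) and use (P). This shows that $J$ is at most the sum of the fourth powers of the moduli of the Fourier coefficients of all the $\beta_\ell$. We write this sum as an integral over $(\omega_1,\omega_2,\omega_3)\in\mathbb T^3$, with $\omega_4=\omega_1+\omega_2-\omega_3$:
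$$\begin{aligned}J&\le\sum_\ell\int\beta_\ell(\omega_1)\beta_\ell(\omega_2)\overline{\beta_\ell(\omega_3)\beta_\ell(\omega_4)}\\&\le\frac12\int\prod_{m=1}^4\phi(\omega_m)\sum_\ell\Big[\prod_{m=1}^4\sqrt{p_\ell(\omega_m)}+\prod_{m=1}^4\sqrt{p_\ell(\omega_m+a_\ell)}\Big]\le\int\prod_{m=1}^4\phi(\omega_m)=J .\end{aligned}$$
The second inequality uses (6), the arithmetic-geometric mean inequality for $\prod\phi(\omega_m)$ and $\prod\phi(\omega_m-a_\ell)$, and a translation. The third uses $\prod_m\sqrt{p(\omega_m)}\le\frac14\sum_mp(\omega_m)^2\le\frac14\sum_mp(\omega_m)$, together with (6) and (7).

Equality therefore holds throughout. For almost every quadruple in $I$, each $p_\ell$ takes a common value in $\{0,1\}$ at the four points, and these values sum to one over $\ell$. Every pair $(\omega_1,\omega_2)\in I^2$ extends to a quadruple in $I$ for an open set of $\omega_3$. So each $p_\ell$ is almost everywhere constant on $I$. Since no $\beta_\ell$ vanishes, there is exactly one profile, and $p_1=1$ on $I$. This forces $I\subseteq I+a_1$ up to a null set, so $a_1=0$ and $|\beta_1|=\phi$.

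Write $\beta_1=\chi\phi$ with $|\chi|=1$ on $I$. Equality also gives $\chi(\omega_1)\chi(\omega_2)=\chi(\omega_3)\chi(\omega_4)$ almost everywhere. Thus $\chi(\omega+h)=\alpha(h)\chi(\omega)$ for some unimodular function $\alpha$. Averaging in $h$ against a smooth function supported near zero shows that $\chi$ is smooth. Hence $\chi'/\chi$ is constant, and $\chi(\omega)=e(b\omega+b')$ for real $b,b'$.

Finally, (5) provides large coefficients at both $j$ and $-j$. By (P), both frequencies equal $j_1$, so $2j_1=0$ in $\mathbb Z_N$. Since $a_1=0$, eventually $j_1=0$. Therefore
$$|\langle x,T_{s_1+b}\,y_1\rangle|\to\Big|\int_Ie(-b\omega)\beta_1(\omega)\,d\omega\Big|=1 .$$
As $\|x\|,\|w\|\to1$, this proves $\operatorname{corr}(x,w)\to1$. ∎

## Appendix D: Proof of Lemma 3

We first show that a map which is insensitive to large input noise has few distinct outputs, so a Gaussian random pulse is nearly orthogonal to all of them. The counting argument is the Gaussian shift proof of the dual Sudakov inequality [16, Sec. 3.3], which was applied to multilinear forms in [17].

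**Lemma 4.** *Let $\Psi:\mathbb C^m\to\mathbb C^N$ be continuous, let $g\in\mathbb C^m$ be white, and let $K,t,\alpha>0$. Suppose that every $z$ in a deterministic set $\mathcal Z$ satisfies*
$$\sum_n|z[n]|^2\le KN,\qquad\|\Psi(z)\|\le K,\qquad\mathbb E\|\Psi(z+tg)-\Psi(z)\|^2\le\alpha^2 .$$
*Then, with probability at least $1-4e^{-2KN/t^2}$, a Gaussian random pulse $x$ satisfies*
$$\sup_{z\in\mathcal Z}\big|\operatorname{avg}_nx[n]\Psi(z)[n]\big|\le3\alpha\|x\|+2\|A\|_\infty K^{3/2}/t .$$

*Proof.* Take a maximal family of points $z\in\mathcal Z$ whose images are more than $3\alpha$ apart. The sets $\{z':\|\Psi(z')-\Psi(z)\|\le3\alpha/2\}$ are disjoint, and each contains its $z+tg$ with probability at least $\frac12$. The likelihood ratio of $z+tg$ to $tg$ has second moment at most $e^{2KN/t^2}$. By Cauchy–Schwarz, each set contains $tg$ with probability at least $\frac14e^{-2KN/t^2}$. So the family has at most $4e^{2KN/t^2}$ members.

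For each member, $\operatorname{avg}_nx[n]\Psi(z)[n]$ is circular Gaussian with variance at most $\|A\|_\infty^2K^2/N$. Its modulus exceeds $2\|A\|_\infty K^{3/2}/t$ with probability at most $e^{-4KN/t^2}$. A union bound and maximality finish the proof. ∎

**Lemma 5.** *For all $x\in\mathcal G_0$ outside a set of probability $o(1)$, every $b\in\mathbb C^D$ and every $y$ with $\|y\|_6\le M$ satisfy*
$$\big\|\operatorname{avg}_\tau b_\tau\,T_\tau x\odot T_{-\tau}y\big\|^2\le CR^{-1/16}\operatorname{avg}_\tau|b_\tau|^2 .\tag{8}$$

*Proof.* Normalize $\operatorname{avg}|b_\tau|^2=1$, and call the vector on the left $u$. Then $\|u\|_1$ is the supremum, over $\|f\|_\infty\le1$, of $|\operatorname{avg}_nx[n]\Psi(b,f,y)[n]|$, where
$$\Psi(b,f,y)[n]=\operatorname{avg}_\tau b_\tau f[n-\tau]\,y[n-2\tau].$$
We have $\|\Psi\|\le M$. Perturb the three arguments by $t\ge1$ times white noise and expand. In each of the seven terms that contain noise, the summands for $\tau$ and $\tau'$ are uncorrelated unless $2\tau=2\tau'$. So the mean squared change is at most $Ct^6/R$. Lemma 4 with $t=R^{1/8}$ gives $\|u\|_1\le CR^{-1/8}$. By Hölder's inequality, $\|u\|_3\le M^2$ and $\|u\|_2\le\|u\|_1^{1/4}\|u\|_3^{3/4}$. ∎

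We now prove Lemma 3 by writing $P_S$ in the form treated by Lemma 4.

*1) The exceptional shifts.* For $x,w\in\mathcal G_0$ and $y\in\{x,\hat x,w,\hat w\}$, define $\Gamma_y(s)\ge0$ by
$$\Gamma_y(s)^2=\operatorname{avg}_{\tau,\tau'}1_{\rm far}\,|\langle G_{\tau-\tau'}(x),T_sG_{\tau-\tau'}(y)\rangle|^2 .$$
We repeatedly use Parseval's identity in the form
$$\sum_s|\langle f,T_sh\rangle|^2=\operatorname{avg}_k|\tilde f[k]|^2|\tilde h[k]|^2 .\tag{9}$$
Since $G_d(\hat y)[n]=G_d(y)[-n-d]$, (9) and (G1) give $\sum_s\Gamma_y(s)^2\le M$. For a parameter $\theta>0$, let $S$ consist of the shifts with $|s|\le s_0$ and those at which one of the four functions $\Gamma_y$ exceeds $\theta$. Then
$$|S|\le n_0:=2s_0+1+4M/\theta^2 .$$

There are only $N^{O(1)}$ sets of this size. Fix one of them, $S$. Let $\mathcal Z_S$ be the deterministic set of all tuples $(z_2,\dots,z_8)=(x,x,x,w,w,w,w)$ such that:

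- $x,w\in\mathcal G_0$, and $x$ satisfies (8);
- $\Gamma_x,\Gamma_w,\Gamma_{\hat w}\le\theta$ outside $S$.

For the set $S$ constructed above, both $(x,w)$ and $(x,x)$ give members of $\mathcal Z_S$, provided that $x$ satisfies (8).

*2) A multilinear form.* For vectors $z_1,\dots,z_8$ and a delay $\tau$, put $f_q=z_{2q-1}\odot T_\tau z_{2q}$ for $q=1,\dots,4$. Let $f^\dagger[n]=\overline{f[-n-\tau]}$. Then $f_q^\dagger=\hat z_{2q}\odot T_\tau\hat z_{2q-1}$, and the DFT of $f^\dagger$ is $e(\tau k/N)\overline{\tilde f[k]}$. Define
$$h_2=f_2,\qquad h_3=f_3,\qquad h_4=f_4^\dagger,$$
$$b_2(s)=\overline{\langle f_3,T_sf_4\rangle},\qquad b_3(s)=\overline{\langle f_2,T_sf_4\rangle},\qquad b_4(s)=\overline{\langle f_2,T_sf_3^\dagger\rangle}.$$
By Parseval, for each $q\in\{2,3,4\}$,
$$\operatorname{avg}_k\tilde f_1\,\overline{\tilde f_2\tilde f_3}\,\tilde f_4=\sum_sb_q(s)\langle f_1,T_sh_q\rangle .$$
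Put $H_q^S=\sum_{s\in S}b_q(s)\overline{T_sh_q}$. The identity shows that $H=H_q^{\mathbb Z_N}$ does not depend on $q$, and that $\|H\|^2=\operatorname{avg}_k|\tilde f_2\tilde f_3\tilde f_4|^2$. Set
$$\Psi(z_2,\dots,z_8)=\operatorname{avg}_\tau T_\tau z_2\odot\big(H-H_2^S-H_3^S-H_4^S\big).$$
This map is real-linear in each argument, and
$$P_S(x,w)=\operatorname{avg}_nx[n]\,\Psi(x,x,x,w,w,w,w)[n].$$

*3) The size of $\Psi$ on $\mathcal Z_S$.* By Cauchy–Schwarz and the last bound in (G1),
$$\|\Psi\|^2\le M\operatorname{avg}_\tau\Big\|H-\sum_qH_q^S\Big\|^2 .$$
By (G1) and (9), both $\operatorname{avg}_\tau\|H\|^2$ and $\operatorname{avg}_\tau\sum_s|b_q(s)|^2$ are at most $M$. By (G2), the Gram matrix of $(T_sh_q)_{s\in S}$ has absolute row sums at most $2\sum_s|r(s)|^2+n_0N^{-1/3}$. Hence, for large $N$, the first two hypotheses of Lemma 4 hold with a constant $K$ that *does not depend on $\theta$ or $n_0$*.

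*4) Sensitivity to noise.* Fix $t\ge1$, and let $z'_m=z_m+tg_m$ with independent white vectors $g_m$. We claim that, uniformly in $S$ and $z\in\mathcal Z_S$,
$$\mathbb E\|\Psi(z')-\Psi(z)\|^2\le C_t\theta+o(1).\tag{10}$$
Here $C_t$ depends only on $t,M,A$, and the $o(1)$ is for fixed $t$ and $n_0$.

The terms of the multilinear expansion of $\Psi(z')$ are orthogonal, because the sign of each $g_m$ can be reversed. So the left side of (10) is at most $\sum_{m=2}^8\mathbb E\|\Psi_m\|^2$, where $\Psi_m$ has $tg_m$ as its $m$th argument and $z'$ in the others.

In each $\Psi_m$, the fields $f_2,f_3,f_4$ are independent, and all arguments satisfy $\mathbb E\|\cdot\|_6^6\le C_t$. Also $\mathbb E|\tilde f_q[k]|^2\le Z_x[\tau,k]+Z_w[\tau,k]+C_t$. Hence
$$\mathbb E\operatorname{avg}_\tau\|H\|^2\le C_t,\qquad\mathbb E\operatorname{avg}_\tau\sum_s|b_q(s)|^2\le C_t .\tag{11}$$

For $m=2$, the variables $g_2[n+\tau]$ are independent across $\tau$. Since $\|H_q^S\|\le n_0\|f_2\|\|f_3\|\|f_4\|$, we get $\mathbb E\|\Psi_2\|^2\le C_tn_0^2/R=o(1)$.

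For $m\ge3$, let $f_q$ be the field that contains the $m$th argument, and write
$$H-H_2^S-H_3^S-H_4^S=H_q^{S^c}-\sum_{q'\ne q}H_{q'}^S .$$
For $q'\ne q$, the scalar $b_{q'}(s)$ is an average of the entries of $tg_m$, or their conjugates, against a product of three other arguments. Given these arguments, its second moment is at most $t^2/N$ times the product of their squared $6$-norms. These terms therefore contribute at most $C_tn_0^2/N=o(1)$.

It remains to treat $H_q^{S^c}$. Write $h_q=y_1\odot T_\tau y_2$ and $b_\tau(s)=b_q(s)1_{s\notin S}$. The contribution at index $n$ is
$$\operatorname{avg}_\tau\sum_sb_\tau(s)\,z_2'[n+\tau]\,\overline{y_1[n+s]\,y_2[n+s+\tau]} .$$
One of $y_1,y_2$ equals $tg$ and the other equals $y+tg'$, where $y\in\{x,w,\hat w\}$ and $g,g'$ are white. The noises $g,g',g_2$ and the array $b$ are independent. Averaging the squared norm over $g$ gives
$$t^2\sum_s\big\|\operatorname{avg}_\tau b_\tau(s)\,T_\tau z_2'\odot T_{s+\tau}\bar y_2\big\|^2\qquad\text{if }y_1=tg,\tag{12}$$
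$$t^2\sum_u\big\|\operatorname{avg}_\tau b_\tau(u-\tau)\,T_\tau z_2'\odot T_{u-\tau}\bar y_1\big\|^2\qquad\text{if }y_2=tg.\tag{13}$$

Inside each norm, the terms containing $g_2$ or $g'$ have mean zero and are uncorrelated across $\tau$. By (11), they add at most $C_t/R$ to the expectation of the whole sum. We may thus replace $z_2'$ by $x$, and the remaining $y_1$ or $y_2$ by $y$.

By (8), applied to $T_u\bar y$, and by (11), the expectation of (13) is then at most $C_tR^{-1/16}=o(1)$. In (12), the squared norm for $s\notin S$ equals
$$\operatorname{avg}_{\tau,\tau'}b_\tau(s)\overline{b_{\tau'}(s)}\,\langle G_{\tau-\tau'}(x),T_sG_{\tau-\tau'}(y)\rangle .$$
Each inner product is at most $M^4$ in modulus, and all but a fraction $o(1)$ of the pairs are far. By Cauchy–Schwarz, the expression is at most $(\Gamma_y(s)+o(1))\operatorname{avg}_\tau|b_\tau(s)|^2$. Since $\Gamma_y(s)\le\theta$ outside $S$, (11) bounds the expectation of (12) by $C_t\theta+o(1)$. This proves (10).

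*5) Choice of parameters.* First choose $t$ so that $2\|A\|_\infty K^{3/2}/t\le\delta/2$. Then choose $\theta$ so that $3M\sqrt{2C_t\theta}\le\delta/2$, which fixes $n_0$. For large $N$, Lemma 4 applies to each $\mathcal Z_S$ with $\alpha^2=2C_t\theta$. Its failure probability is exponentially small in $N$, so it holds for all $N^{O(1)}$ sets $S$ at once. Together with Lemma 5 and step 1, this gives $|P_S(x,w)|\le\delta$ and $|P_S(x,x)|\le\delta$. ∎
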